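# Data Fission after Penalized Least Squares: A Dimension-Free Bound for Non-Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data fission in fixed-design regression with iid non-Gaussian errors. The model is chosen by globally minimizing least squares with an arbitrary fixed penalty, or by any other rule whose selection events have convex sections. Let $L$ bound the logarithm of the number of candidate models, the dimension of each model and its number of targets. For bounded errors and known variance, the average Wasserstein distance of the selected $z$-statistics from normality is at most a constant times the shift caused by corrupting $L$ observations. This bound does not otherwise involve the number of variables $p$, and it is attained up to a constant. We deduce that the false coverage proportion converges to its nominal level for selected models whose size diverges and is at most $n^{1-c}$. This requires four moments, $p$ polynomial in $n$, a design whose sparse submatrices behave like sub-Gaussian ones, and a sufficiently accurate variance estimate. For bounded errors and $p=O(n)$, the size limit can be any $o(n)$.

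## 1. Introduction

Data fission (Leiner et al. 2025) turns one response vector into two by adding and subtracting noise. One copy selects a model and the other supplies confidence intervals. For Gaussian errors with known variance the copies are independent, so the intervals need no adjustment. Lei (2025) asked how much of this survives without those assumptions, and gave a positive answer for up to about $\sqrt n$ variables.

Variable selection matters most when the number of variables is comparable to $n$ or larger. Does data fission remain valid there? Let $X\in\mathbb R^{n\times p}$ be fixed and

$$Y=\mu+\epsilon,\qquad \epsilon_1,\dots,\epsilon_n\overset{\text{iid}}\sim F,\qquad \mathbb E\epsilon_i=0,\quad \operatorname{var}(\epsilon_i)=\sigma^2>0 .$$

The mean $\mu\in\mathbb R^n$ is arbitrary. The law $F$, the level $\alpha\in(0,1)$ and a parameter $\tau>0$ do not vary with $n$. Put $b=\sqrt{1+\tau^{-2}}$. Given an estimate $\hat\sigma=\hat\sigma(Y)>0$, the procedure is as follows.

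**Step 1.** Draw $Z\sim N(0,I_n)$ independently of $Y$.

**Step 2.** Form $f=Y+\tau\hat\sigma Z$ and $g=Y-\tau^{-1}\hat\sigma Z$.

**Step 3.** Select a model $M=M(f)$ from a finite collection $\mathcal S$ by a Borel rule.

**Step 4.** Each $S\in\mathcal S$ comes with $k_S\ge0$ nonzero target vectors $\eta_{S,j}$. For $j\le k_M$, report the interval $[\eta_{M,j}^Tg\pm z_{1-\alpha/2}\,b\hat\sigma\|\eta_{M,j}\|]$ for $\eta_{M,j}^T\mu$.

The coefficients of a submodel $S$ correspond to $\eta_{S,j}=X_S(X_S^TX_S)^{-1}e_j$. Write $a_{S,j}=\eta_{S,j}/\|\eta_{S,j}\|$. We use $\operatorname{avg}_j$ for the average over the targets of a model, taken to be zero if there are none. The $z$-statistics and the false coverage proportion are

$$T_j=\frac{a_{M,j}^T(g-\mu)}{b\hat\sigma},\qquad \mathrm{FCP}=\operatorname{avg}_j 1\{|T_j|>z_{1-\alpha/2}\}.$$

The mean of the FCP is the false coverage rate of Benjamini and Yekutieli (2005). With one target per model, it is the unconditional noncoverage probability studied by Lei (2025).

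Existing guarantees for this procedure need a small dimension or few models. The selective central limit theorem of Tian and Taylor (2018) and the coverage theorem of Perry, Panigrahi, and Witten (2026) keep $p$ fixed. Rasines and Young (2023) condition on one convex selection event whose probability is not too small. Lei (2025) covers every rule based on $X^Tf$, for continuous errors with a spectral gap, under a design condition verified for $p=o(\sqrt{n/\log n})$. For polyhedral rules that work allows $p\le n$, but only $o(n^{1/6})$ plausible models, and it obtains no gain from convexity alone.

Related results concern different procedures. Tian and Taylor (2017) allow $p>n$ for the truncated Gaussian pivot, with polyhedral rules and, at typical levels of influence, $\log|\mathcal S|=o(n^{1/8})$. Dharamshi, Zou, and Witten (2026) handle non-Gaussian data by changing the inference step.

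We leave the procedure unchanged and identify a convexity property shared by all penalized least squares rules, including those with nonconvex penalties. Under this property and a tail condition, non-Gaussian errors do no more harm than corrupting $L$ observations, where $L$ measures the complexity of the selection (Theorem 2.1). This holds up to a constant for bounded errors and up to a power of $\log n$ otherwise. Theorem 2.2 allows an estimated variance. Under conditions on the design and on $\hat\sigma$, Theorem 2.3 then gives $\mathrm{FCP}\to\alpha$ for errors with four moments, polynomially many variables, and selected models of diverging size up to $n^{1-c}$. The logarithm of the number of candidate models can thus be nearly linear in $n$.

All proofs are in Appendix A.

## 2. Main Results

Our condition on the selection rule is the following.

**Assumption 2.1.** For each $S\in\mathcal S$ there is a subspace $V_S\subset\mathbb R^n$ containing the targets $a_{S,j}$, with orthogonal projection $P_S$, such that the section $\{y: M(y)=S,\ P_Sy=v\}$ is convex for every $v\in V_S$.

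When $V_S$ is the column span of $X_S$, this says that once the fitted values of model $S$ are fixed, the residuals for which $S$ is selected form a convex set. The selection event itself need not be convex or polyhedral.

**Proposition 2.1.** *Assumption 2.1 holds in each of the following cases, for targets in the stated subspace.*

*(a) $V_S=\operatorname{span}(X_S)$, and $M(y)$ is the support of a global minimizer of*
$$\|y-X\beta\|^2+\operatorname{pen}(\beta).\tag{1}$$
*Here $\operatorname{pen}:\mathbb R^p\to(-\infty,\infty]$ is any function for which the minimum is finite and attained. Ties between supports are broken by a fixed order.*

*(b) $V_S=\operatorname{span}(X_S)$, and $M(y)$ is the ordered list chosen by a fixed number of steps of forward stepwise regression, orthogonal matching pursuit or marginal screening, with ties broken by a fixed order.*

*(c) $V_S$ is the span of the targets, and all selection events are convex.*

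*(d) $V_S=\operatorname{span}(X)$, and $M(y)$ is any function of $X^Ty$.*

Case (a) includes the Lasso, the group Lasso, best subset selection, and global solutions of SCAD and MCP. We measure the complexity of a rule by an integer

$$L\ \ge\ \max\Big\{1,\ \log|\mathcal S|,\ \max_S\dim V_S,\ \max_Sk_S\Big\}.$$

For (1) with at most $s$ selected variables and their coefficients as targets, we may take $L=\lceil s\log(ep/s)\rceil$.

Our results rest on the next lemma. Let $\omega(y)=(M(y),P_{M(y)}y)$ record the selected model and its fit.

**Lemma 2.1.** *Suppose Assumption 2.1 holds. For $y\in\mathbb R^n$ and $\rho>0$, put $\omega=\omega(y+\rho Z)$ and $J_i(y,\rho)=\mathbb E\big(\mathbb E[Z_i\mid\omega]\big)^2$. Then*

$$\sum_{i=1}^nJ_i(y,\rho)\le8L,\qquad \mathbb E\big|\mathbb E[Z_i^2-1\mid\omega]\big|\le2J_i(y,\rho).\tag{2}$$

*Moreover, for every $\rho'>0$,*

$$d_{\rm TV}\big(\omega(y+\rho Z),\,\omega(y+\rho'Z)\big)\le8L\,|\log(\rho'/\rho)|.\tag{3}$$

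The first inequality in (2) is an entropy bound of a familiar kind (Russo and Zou 2016; Barnes, Han, and Özgür 2020). The second uses the fact that conditioning on a convex set cannot increase a Gaussian variance. That fact also underlies the convex influences of De, Nadimpalli, and Servedio (2022). We apply it to all outcomes at once, which turns a one-sided bound into a two-sided one.

As a result, selection distorts the second moments of the noise by $O(L)$ in $\ell_1$ norm. Without convexity, even the two-outcome rule $1\{\|Z\|^2>n\}$ distorts them by order $\sqrt n$. Data fission already cancels the effect of first moments, so its error is governed by the second moments.

### 2.1. Results for Rules with Convex Sections

We start with errors whose tails decay regularly.

**Assumption 2.2.** There is $R\ge1$ such that $\mathbb P(\pm\epsilon_1>x+R\sigma)\le\frac12\mathbb P(\pm\epsilon_1>x)$ for all $x\ge0$ and both signs. We set $K_n=1$ if $|\epsilon_1|\le R\sigma$ almost surely, and $K_n=\log(en)$ otherwise.

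This covers all bounded laws, including discrete ones. It also covers all laws with a spectral gap: apply the Poincaré inequality to a function rising from $0$ at $x$ to $1$ at $x+R\sigma$.

Let $A_S$ be the matrix with columns $a_{S,j}$, and define

$$N_S(v)=\operatorname{avg}_j|a_{S,j}^Tv|,\qquad \Gamma=\max_S\ \max_{\|v\|_1\le L,\ \|v\|\le\sqrt L}N_S(v),\qquad \nu=\max_{S:k_S>0}\frac{\|A_S\|_{\rm op}^2}{k_S}.$$

Restricting $v$ to have at most $L$ nonzero entries changes $\Gamma$ by a factor of at most $2$. To see this, sort the entries of $v$ by magnitude into blocks of size $L$. The Euclidean norms of the blocks sum to at most $\|v\|+\|v\|_1/\sqrt L$.

Thus $\Gamma$ measures how far the $z$-statistics can move, on average, when $L$ observations are altered by a root mean square amount $\sigma$. Writing $(A_S)_I$ for the rows of $A_S$ in $I$, we have

$$\Gamma\le L\max_{S,j}\|a_{S,j}\|_\infty,\qquad \Gamma\le2\max_{S:k_S>0}\ \max_{|I|\le L}\sqrt{L/k_S}\,\|(A_S)_I\|_{\rm op}.\tag{4}$$

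With $d_W$ the Wasserstein-1 distance, we measure the departure from conditional normality by

$$\mathcal W=\sum_S\mathbb P(M=S)\operatorname{avg}_jd_W\big(\mathcal L(T_j\mid M=S),\,N(0,1)\big).$$

**Theorem 2.1.** *Suppose Assumptions 2.1 and 2.2 hold and $\hat\sigma$ equals a constant $\sigma_+\in[\sigma/2,2\sigma]$. Then*

$$\mathcal W\le C\Big(K_n^3\,\Gamma+|\sigma_+/\sigma-1|\sqrt{\nu L}\Big),$$

*where $C$ depends only on $R$ and $\tau$.*

Neither $p$ nor $\mu$ enters the bound directly. The rule may depend heavily on individual observations, and the law of $M$ may be far from its law under Gaussian errors. Only the targets need to be spread over many observations.

**Theorem 2.2.** *Suppose Assumptions 2.1 and 2.2 hold and $K_n^3\Gamma\to0$. Suppose also that a deterministic sequence $\sigma_+$ satisfies $L(\hat\sigma-\sigma_+)=o_{\mathbb P}(1)$ and $(\sigma_+-\sigma)\sqrt{\nu L}\to0$. Then*

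$$\mathbb E\operatorname{avg}_j\Big|\mathbb P\big(|T_j|\le z_{1-\alpha/2}\mid M\big)-(1-\alpha)\Big|\to0 .$$

This settles the role of convexity left open in Lei (2025, Example 1), when it is imposed on all selection events. Take bounded errors, a $\sqrt n$-consistent $\hat\sigma$, and one unit target per model with entries $O(n^{-1/2})$. Then any rule with convex selection events has coverage tending to $1-\alpha$ if $\log|\mathcal S|=o(\sqrt n)$, whatever the value of $p$.

### 2.2. Results for Penalized Least Squares

In this section $M$ is the rule in Proposition 2.1(a), with a deterministic, nonnegative, lower semicontinuous penalty satisfying $\operatorname{pen}(0)=0$. The penalty may vary with $n$. The targets are the coefficients of the selected model.

**Assumption 2.3.** There are a constant $\kappa$ and integers $1\le s_n\le p$ such that, for all nonempty $I\subset\{1,\dots,n\}$ and $S\subset\{1,\dots,p\}$ with $|S|\le s_n$:

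(a) the eigenvalues of $X_S^TX_S/n$ lie in $[\kappa^{-2},\kappa^2]$;

(b) $\|X_{I,S}\|_{\rm op}^2\le\kappa\{|I|\log(en/|I|)+|S|\log(ep/|S|)\}$.

This is a deterministic condition on $X$. It holds with probability tending to one if $s_n\log(ep/s_n)=o(n)$ and the rows are iid, centered and uniformly sub-Gaussian, with covariance eigenvalues bounded away from $0$ and $\infty$. Indeed, after whitening, the singular values of $X_{I,S}$ lie in $\sqrt{|I|}\pm C(\sqrt{|S|}+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin 2018, Theorem 4.6.1), and a union bound gives both parts.

**Assumption 2.4.** $\hat\sigma=\sigma_++O_{\mathbb P}(n^{-1/2})$ for a deterministic sequence $\sigma_+$ with $(\sigma_+-\sigma)\sqrt{\log(ep)}\to0$.

**Theorem 2.3.** *Suppose Assumptions 2.3 and 2.4 hold, together with one of the following:*

*(a) $\mathbb E\epsilon_1^4<\infty$, $\log p=O(\log n)$, and $s_n\le n^{1-c}$ for some $c>0$;*

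*(b) $\epsilon_1$ is bounded, $p=O(n)$, and $s_n=o(n)$;*

*(c) Assumption 2.2 holds and $s_n\log^2(ep)\log^7n=o(n)$.*

*Then, for every sequence of means $\mu$ and every $k_n\to\infty$,*

$$(\mathrm{FCP}-\alpha)\,1\{k_n\le|M|\le s_n\}\to0\quad\text{in probability.}$$

No selection consistency or minimum signal strength is required.

**Remark 2.1.** Estimating $\sigma$ requires some structure on $\mu$, but Assumption 2.4 asks only for a logarithmically small bias. For example, the root mean square Lasso residual is an $n^{-1/2}$-Lipschitz function of $Y$. Under a spectral gap it is therefore within $O_{\mathbb P}(n^{-1/2})$ of its mean.

Alternatively, suppose only that $\mathbb P(|\hat\sigma-\sigma|\le h_n)\to1$ with $h_n\sqrt{\log(ep)}\to0$. After rounding to a multiple of $h_n$, the estimate takes one of at most four deterministic values with probability tending to one. A union bound then gives the conclusion of Theorem 2.3. The same union bound allows any data-driven choice among a bounded number of penalties.

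For a single coefficient, our range of model sizes is shorter.

**Corollary 2.1.** *Suppose Assumptions 2.2 and 2.3 hold and $\mathbb P(1\le|M|\le s_n)\to1$. Let $L=\lceil s_n\log(ep/s_n)\rceil$. If $K_n^3L\sqrt{\log n}=o(\sqrt n)$ and $L(\hat\sigma-\sigma)=o_{\mathbb P}(1)$, then the interval for one coefficient, chosen as any function of $M$, has coverage tending to $1-\alpha$.*

### 2.3. Sharpness

In these examples $\mu=0$, $\hat\sigma=\sigma=1$, and $F$ is not Gaussian.

**Example 1 (the bound is attained).** For every $1\le L\le n$, there is a rule with $2^L$ convex selection events and one target per model such that $\Gamma=L/\sqrt n$ and $\mathcal W\ge c\,\Gamma$. Here $c>0$ depends only on $F$ and $\tau$. So for every bounded non-Gaussian law, the term $\Gamma$ in Theorem 2.1 cannot be improved by more than a constant.

**Example 2 (convexity is needed).** There is a rule with two outcomes, each having one unit target with entries at most $\sqrt{2/n}$, whose coverage converges along even $n$ to a limit below $1-\alpha$. If $X$ has rank $n$, this rule is a function of $X^Tf$.

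**Example 3 (a single interval can fail after the Lasso).** Consider a balanced one-way layout with $p$ groups and unit-norm indicator columns. Let $p/\sqrt n\to\gamma\in(0,\infty)$ and let $F$ be bounded. Use the penalty $2\lambda\|\beta\|_1$ with $\lambda>0$ fixed, and target the average of the selected group means. With $u=\lambda/\sqrt{1+\tau^2}$,

$$T_1\ \overset d\to\ N(\theta,1),\qquad\theta=\frac{\gamma\,\tau\,u\,\phi(u)\,\mathbb E\epsilon_1^3}{(1+\tau^2)^{3/2}\sqrt{2\Phi(-u)}}.$$

The interval therefore undercovers whenever $\mathbb E\epsilon_1^3\ne0$. This design does not satisfy Assumption 2.3. We do not know whether the $\sqrt n$ restriction in Corollary 2.1 is necessary for the Lasso on sub-Gaussian designs.

## Appendix A. Proofs

By rescaling, we take $\sigma=1$ throughout.

### A.1. Proofs of Proposition 2.1 and Lemma 2.1

*Proof of Proposition 2.1.* For (a), the rule minimizes $Q_y(\beta)=\|X\beta\|^2-2y^TX\beta+\operatorname{pen}(\beta)$, which is affine in $y$. Suppose $M(y_0)=M(y_1)=S$ and $P_Sy_0=P_Sy_1$. The functions $Q_{y_0}$ and $Q_{y_1}$ agree on vectors with support $S$, so they have a common minimizer with support $S$. For $y$ strictly between $y_0$ and $y_1$, the minimizers of $Q_y$ are then exactly the common minimizers. Their supports include $S$ and all occur at $y_0$. Hence $M(y)=S$.

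For (b), the score of the winner at each step is $|u^Ty|$ for a fixed $u\in V_S$, so it is constant on a section. Each comparison with a competitor then bounds the absolute value of a linear function by a constant, which is a convex constraint. Case (c) is immediate. In (d), each section is empty or an affine subspace. ∎

*Proof of Lemma 2.1.* Let $m=\mathbb E[Z\mid\omega]$, $p_S=\mathbb P(M=S)$ and $\pi_S(u)=\mathbb P(M=S\mid P_SZ=u)$. Given $M=S$ and $P_SZ=u$, the vector $Z-u$ is a standard Gaussian on $V_S^\perp$ conditioned on a convex set of measure $\pi_S(u)$. Such a law has covariance at most the identity (Brascamp and Lieb 1976). Hence

$$\mathbb E[Z_i^2-1\mid\omega]\le m_i^2 .$$

The left side has mean zero, so its $L^1$ norm is twice the mean of its positive part. This proves the second inequality in (2).

Under the same conditioning, Jensen's inequality gives $e^{\theta^T(m-u)}\le e^{\|\theta\|^2/2}/\pi_S(u)$ for $\theta\in V_S^\perp$. Taking $\theta=m-u$ yields $\|m\|^2\le\|u\|^2+2\log(1/\pi_S(u))$. By concavity of $x\log(1/x)$,

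$$\mathbb E\Big[1\{M=S\}\log\frac1{\pi_S(P_SZ)}\Big]=\mathbb E\Big[\pi_S(P_SZ)\log\frac1{\pi_S(P_SZ)}\Big]\le p_S\log\frac1{p_S}.$$

Also $\mathbb Ee^{\|P_SZ\|^2/4}\le2^{L/2}$, so Jensen's inequality gives $\mathbb E[\|P_SZ\|^2\mid M=S]\le2L+4\log(1/p_S)$. Since $\sum_Sp_S\log(1/p_S)\le L$, summing over $S$ gives

$$\mathbb E\|P_MZ\|^2\le\mathbb E\|m\|^2\le8L.\tag{5}$$

Finally, for any Borel set $B$, differentiating the Gaussian density gives

$$\frac{d}{d\log\rho}\mathbb P\big(\omega(y+\rho Z)\in B\big)=\mathbb E\Big[\big(1\{\omega\in B\}-\tfrac12\big)\sum_i(Z_i^2-1)\Big].$$

By (2), this is at most $8L$ in absolute value. Integration proves (3). ∎

### A.2. Normal Approximation with Known Variance

In this subsection Assumptions 2.1 and 2.2 hold and $\hat\sigma=1$. Constants $C$ depend only on $R$ and $\tau$. Each is bounded by a polynomial in $R$ times a fixed power of $e^{R^2/\tau^2}$, so that

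$$C\le\exp(C_\tau R^2),\tag{6}$$

with $C_\tau$ bounded for $\tau$ in compact subsets of $(0,\infty)$. In Lemmas A.1–A.3 we require only $\|a_{S,j}\|\le1$. We drop the subscript $S$ or $M$ when it is clear.

**Lemma A.1.** *For all $S$ and $x\in\mathbb R^n$,*

$$N_S(x)\le\Gamma\Big(\frac{\|x\|_1}L+\frac{\|x\|}{\sqrt L}\Big),\qquad\operatorname{avg}_j\|a_j\|_\infty\le\Gamma,\qquad\operatorname{avg}_j\sum_ia_{ji}^2|x_i|\le\frac{5\Gamma\|x\|}{\sqrt L}.$$

*Proof.* The first bound follows by homogeneity. For the second, pick a largest coordinate of each $a_j$. Let $v$ have independent random signs on these coordinates, of which there are at most $L$, and zeros elsewhere. Then $N_S(v)\le\Gamma$, while $\mathbb E|a_j^Tv|\ge\|a_j\|_\infty$ by Jensen's inequality.

For the third we use Maurey's sampling argument. Assume $\|x\|^2=L$. Let $v$ be a sum of $L$ independent vectors $\pm e_i$, with a fair sign and with $i$ drawn with probability $x_i^2/L$. Then $\|v\|_1\le L$ and $\mathbb E\|v\|^2=L$, so $\mathbb EN_S(v)\le2\Gamma$.

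The variable $U=a_j^Tv$ has variance $q^2=\sum_ia_{ji}^2x_i^2$ and satisfies $\mathbb EU^4\le3q^4+\|a_j\|_\infty^2q^2$. If $q>\|a_j\|_\infty$, Hölder's inequality gives $\mathbb E|U|\ge q^3/(\mathbb EU^4)^{1/2}\ge q/2$. In either case,

$$\sum_ia_{ji}^2|x_i|\le q\le2\mathbb E|U|+\|a_j\|_\infty.$$

Averaging over $j$ completes the proof. ∎

Write $\omega=\omega(f)$, $\mathcal F=\sigma(\omega,\epsilon)$ and $\mathcal F_i=\sigma(\omega,\epsilon_{-i})$, where $\epsilon_{-i}$ omits coordinate $i$. Define

$$\zeta=\frac{g-\mu}b=\frac{\tau\epsilon-Z}{\sqrt{1+\tau^2}},\qquad m=\mathbb E[Z\mid\mathcal F],\qquad w_i=\mathbb E[\zeta_i\mid\mathcal F_i].$$

For Gaussian errors $w=0$. The next lemma shows that in general $w$ behaves like a vector with about $L$ nonzero entries.

By (5), applied given $\epsilon$, we have $\mathbb E\|m\|^2\le8L$. Assumption 2.2 gives $\mathbb P(|\epsilon_1|>x)\le2^{1-x/R}$. Hence $\epsilon_*=\max(1,\|\epsilon\|_\infty)$ satisfies $\mathbb E\epsilon_*^3\le CK_n^3$.

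**Lemma A.2.** *$\mathbb E\|w\|_1\le CK_nL$ and $\mathbb E\|w\|^2\le CK_n^2L$.*

*Proof.* Fix $i$ and condition on $\epsilon_{-i}$. Write $\operatorname{sign}(w_i)=\chi(\omega)$, with $\chi$ Borel and $|\chi|\le1$. Let $y(x)$ be $Y$ with $\epsilon_i$ replaced by $x$, and put $G(x)=\mathbb E\chi(\omega(y(x)+\tau Z))$. This function is smooth with bounded derivatives, and $\tau G'(x)=\mathbb E[Z_i\chi(\omega(y(x)+\tau Z))]$. Taylor's formula at zero, together with $\mathbb E\epsilon_i=0$ and $\mathbb E\epsilon_i^2=1$, gives

$$b\,\mathbb E\big[|w_i|\ \big|\ \epsilon_{-i}\big]=\mathbb E[\epsilon_iG(\epsilon_i)-G'(\epsilon_i)]=\mathbb E\int_0^{\epsilon_i}\{\epsilon_i(\epsilon_i-x)-1\}G''(x)\,dx .$$

Let $\bar F(x)=\mathbb P(\epsilon_1>x)$ for $x\ge0$ and $\bar F(x)=\mathbb P(\epsilon_1<x)$ for $x<0$. By Assumption 2.2, the overshoot beyond $x$, given that it occurs, has second moment at most $C$. Therefore

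$$\mathbb E\big[|w_i|\ \big|\ \epsilon_{-i}\big]\le C\int(1+|x|)\bar F(x)|G''(x)|\,dx.\tag{7}$$

Write $\tau Z=\rho Z'+\rho Z''$, where $\rho=\tau/\sqrt2$ and $Z',Z''$ are independent standard Gaussian vectors. Differentiate twice through the density of $Z''$ and apply (2) given $Z'$. This yields

$$|G''(x)|\le2\rho^{-2}\bar J(x),\qquad\bar J(x)=\mathbb EJ_i(y(x)+\rho Z',\rho).$$

To sum over $i$, we must evaluate all the $J_i$ at the same point. We do this by moving $x$ back to the observed $\epsilon_i$.

The function $\bar J$ is the convolution of a nonnegative function with the $N(0,\rho^2)$ density $\phi_\rho$. For $x=\theta x_1+(1-\theta)x_2$ with $\theta\in[0,1]$,

$$\phi_\rho(z-x)=\phi_\rho(z-x_1)^\theta\,\phi_\rho(z-x_2)^{1-\theta}\,e^{\theta(1-\theta)(x_2-x_1)^2/(2\rho^2)}.$$

It follows that

$$\bar J(x)\le e^{2R^2/\rho^2}\{\bar J(x_1)+\bar J(x_2)\}\quad\text{for }x_1\in[x-2R,x],\ x_2\in[x,x+2R].\tag{8}$$

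Each of these two intervals has $F$-mass at least $\bar F(x)/C$. We check this for $x\ge0$; the other case is symmetric.

- The right interval has mass at least $\bar F(x)/2$.
- If $x\ge R$, the left interval has mass at least $\bar F(x-R)-\bar F(x)\ge\bar F(x)$.
- If $x<R$, the left interval contains $[-R,0)$. Its mass is at least $\mathbb P(\epsilon_1<0)/2\ge(\mathbb E|\epsilon_1|)^2/8\ge1/(8\mathbb E\epsilon_1^4)$.

Averaging (8) over $x_1$ and $x_2$ with respect to $F$ gives

$$\bar F(x)\bar J(x)\le C\int_{|u-x|\le2R}\bar J(u)\,F(du).$$

Insert this in (7), integrate over $x$, and then average over $\epsilon_{-i}$. We obtain

$$\mathbb E|w_i|\le C\,\mathbb E\big[(1+|\epsilon_i|)J_i(Y+\rho Z',\rho)\big].$$

Summing over $i$ and using (2) gives $\mathbb E\|w\|_1\le CL\,\mathbb E\epsilon_*\le CK_nL$.

For the second bound, choose $B=CK_n$ so that $n\mathbb E[\epsilon_1^2;|\epsilon_1|>B]\le1$. Since $w_i$ is $\mathcal F$-measurable,

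$$\mathbb E\|w\|^2=\sum_i\mathbb E[w_i\zeta_i]\le\sum_i\mathbb E\big[|w_i|(|\epsilon_i|+|m_i|)\big]\le B\,\mathbb E\|w\|_1+(1+\sqrt{8L})(\mathbb E\|w\|^2)^{1/2}.$$

Solving this quadratic inequality proves the claim. ∎

**Lemma A.3.** *Let $T_j=a_{M,j}^T\zeta$. Let $\psi_{S,j}:\mathbb R\to\mathbb C$ satisfy $|\psi_{S,j}|\le1$ and $|\psi_{S,j}'|\le1$, with $\psi_{S,j}'$ 1-Lipschitz. Then*

$$\Big|\mathbb E\operatorname{avg}_j\big\{T_j\psi_{M,j}(T_j)-\|a_{M,j}\|^2\psi_{M,j}'(T_j)\big\}\Big|\le CK_n^3\Gamma .$$

*Proof.* We suppress $M$ and $j$. We have $\zeta=b\epsilon-(f-\mu)/(b\tau^2)$, and $a^Tf$ is a function of $\omega$ because $a\in V_M$. So $T$ is $\mathcal F$-measurable and $T^{(i)}=T-ba_i\epsilon_i$ is $\mathcal F_i$-measurable.

Let $\bar\zeta=\mathbb E[\zeta\mid\mathcal F]$. Then $T=a^T\bar\zeta$ and $\mathbb E[\bar\zeta_i-w_i\mid\mathcal F_i]=0$. Consequently,

$$\mathbb E\operatorname{avg}T\psi(T)=\mathbb E\operatorname{avg}\Big[a^Tw\,\psi(T)+\sum_ia_i(\bar\zeta_i-w_i)\{\psi(T)-\psi(T^{(i)})\}\Big].$$

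Here $\bar\zeta-w=\epsilon/b-x$, where $x=w+m/\sqrt{1+\tau^2}$ satisfies $\mathbb E\|x\|^2\le CK_n^2L$. The increment $\psi(T)-\psi(T^{(i)})$ has modulus at most $b|a_i\epsilon_i|$, and differs from $ba_i\epsilon_i\psi'(T)$ by at most $b^2a_i^2\epsilon_i^2/2$. The quantity in the lemma is therefore at most

$$\mathbb EN_M(w)+b\,\mathbb E\Big[\epsilon_*\operatorname{avg}\sum_ia_i^2|x_i|\Big]+\frac b2\,\mathbb E\big[\epsilon_*^3\operatorname{avg}\|a\|_\infty\big]+\mathbb E\operatorname{avg}\Big|\sum_ia_i^2(\epsilon_i^2-1)\Big|.$$

By Lemmas A.1 and A.2 and the Cauchy–Schwarz inequality, the first three terms are at most $CK_n\Gamma$, $CK_n^2\Gamma$ and $CK_n^3\Gamma$.

The last term is at most $\mathbb E\max_c\sum_ic_i(\epsilon_i^2-1)$, where $c_i=\operatorname{avg}_j\theta_ja_{S,ji}^2$ and the maximum is over $S$ and $\theta\in\{\pm1\}^{k_S}$. There are at most $e^{2L}$ such vectors $c$. By Lemma A.1, each has norm at most $5\Gamma/\sqrt L$. Symmetrization and the maximal inequality for Rademacher sums bound this term by $20\Gamma\,\mathbb E\epsilon_*^2$. ∎

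**Lemma A.4.** *Let the targets be unit vectors, and put $\hat\varphi(t)=\operatorname{avg}_je^{\mathrm itT_j}$. For every real $t$,*

$$\mathbb E\Big[1\{k_M>0\}\,\big|\hat\varphi(t)-e^{-t^2/2}\big|^2\Big]\le C(|t|+|t|^3)K_n^3\Gamma+t^2\sqrt\nu .$$

*Proof.* First take any family of targets with norms at most one. Let $\varphi_{S,j}$ be the characteristic function of $T_j$ given $M=S$, and let $v=\|a_{S,j}\|^2$. Apply Lemma A.3 to $\psi_{S,j}(x)=\theta_{S,j}e^{\mathrm itx}/(1+t^2)$, with suitably chosen $\theta_{S,j}$ of modulus one. This gives $\mathbb E\operatorname{avg}|\varphi'(t)+tv\varphi(t)|\le C(1+t^2)K_n^3\Gamma$. Integrating the derivative of $e^{vt^2/2}\varphi(t)$, we get

$$\mathbb E\operatorname{avg}\big|\varphi(t)-e^{-vt^2/2}\big|\le C(|t|+|t|^3)K_n^3\Gamma.\tag{9}$$

Apply (9) at $t$ to the original targets. This compares the mean of $\hat\varphi(t)$ on $\{k_M>0\}$ with $e^{-t^2/2}$.

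Next apply (9) at $2t$ to the targets $(a_{S,j}-a_{S,j+r_S})/2$, with indices taken modulo $k_S$. By the triangle inequality, their $\Gamma$ is no larger than the original one. Averaging over uniform shifts $r_S$ compares the mean of $|\hat\varphi(t)|^2$ with that of $\operatorname{avg}_{j,l}e^{-t^2(1-a_j^Ta_l)}$. The latter differs from $e^{-t^2}$ by at most

$$t^2\operatorname{avg}_{j,l}|a_j^Ta_l|\le t^2\|A_M^TA_M\|_F/k_M\le t^2\sqrt\nu .$$

Expanding the square in the statement completes the proof. ∎

### A.3. Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* Suppose first that $\sigma_+=1$. For a 1-Lipschitz $h$, the Stein equation $\psi'(x)-x\psi(x)=h(x)-\mathbb Eh(Z_1)$ has a solution for which $\psi$, $\psi'$ and the Lipschitz constant of $\psi'$ are bounded by $2$ (Chen, Goldstein, and Shao 2011, Lemma 2.4). Choose $h$ separately for each $(S,j)$ and apply Lemma A.3. This gives $\mathcal W\le CK_n^3\Gamma$.

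In general, $f$ is the selection copy for known variance and parameter $\tau'=\tau\sigma_+$. The bound just proved applies to $\zeta=(\tau'\epsilon-Z)/\sqrt{1+\tau'^2}$. The vector actually used is

$$\zeta^+=\frac{g-\mu}{b\sigma_+}=\frac{\sqrt{1+\tau'^2}}{\sigma_+^2\sqrt{1+\tau^2}}\,\zeta+\frac{\sigma_+^{-2}-1}{\sqrt{1+\tau^2}}\,Z.\tag{10}$$

Replacing $\zeta$ by $\zeta^+$ changes $\mathcal W$ by at most

$$\mathbb EN_M(\zeta^+-\zeta)\le C|\sigma_+-1|\{\mathbb EN_M(\zeta)+\mathbb EN_M(Z)\}.$$

The first part gives $\mathbb EN_M(\zeta)\le1+CK_n^3\Gamma$. Since $N_S(v)\le\sqrt\nu\|P_Sv\|$, (5) gives $\mathbb EN_M(Z)\le\sqrt{8\nu L}$. The result follows because $\nu L\ge1$. ∎

*Proof of Theorem 2.2.* Whatever the value of $\hat\sigma$,

$$g=(1+\tau^{-2})Y-\tau^{-2}f.\tag{11}$$

So $M$ and the numbers $a_{M,j}^T(g-\mu)$ are fixed functions of $(Y,\omega(f))$. By (3), applied given $Y$, the laws of this pair under $\hat\sigma$ and under $\sigma_+$ are at total variation distance $o(1)$. For $x>0$, consider

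$$\Delta(x)=\sum_S\operatorname{avg}_j\Big|\mathbb P\big(M=S,\ |a_{S,j}^T(g-\mu)|\le xb\sigma_+\big)-(2\Phi(x)-1)\mathbb P(M=S)\Big|.$$

The Kolmogorov distance to $N(0,1)$ is at most $\sqrt{d_W}$. Under $\sigma_+$, Theorem 2.1 therefore gives $\Delta(x)\le2\sqrt{\mathcal W}\to0$. The quantity $\Delta(x)$ is a supremum of expectations of functions of $(Y,\omega(f))$ bounded by one, so it also tends to zero under $\hat\sigma$.

For fixed $h\in(0,1)$, outside an event of probability $o(1)$, the coverage events lie between the events above with $x=(1\pm h)z_{1-\alpha/2}$. Letting $h\downarrow0$ completes the proof. ∎

### A.4. Proofs of Theorem 2.3 and Corollary 2.1

Constants may now also depend on $\kappa$ and $F$. By Assumption 2.3(a), $A_S=X_SB_S$ with $\|B_S\|_{\rm op}\le\kappa^3/\sqrt n$. Hence, for $|S|\le s_n$,

$$\|A_S\|_{\rm op}\le C,\qquad\|(A_S)_I\|_{\rm op}\le\frac{C\|X_{I,S}\|_{\rm op}}{\sqrt n},\qquad N_S(v)\le\frac{C\|X^Tv\|_\infty}{\sqrt n}.\tag{12}$$

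For real $1\le s\le s_n$, let $M^{(s)}$ be the rule (1) with the penalty set to $+\infty$ when $\|\beta\|_0>s$. Its minimum is attained, by lower semicontinuity and Assumption 2.3(a). It satisfies Assumption 2.1 with $L_s=\lceil s\log(ep/s)\rceil$, and it agrees with $M$ whenever $|M|\le s$.

*Proof of Corollary 2.1.* Apply Theorem 2.2 to $M^{(s_n)}$, with one target per nonempty model and $\sigma_+=1$. By (4), (12) and Assumption 2.3(b), $\Gamma\le CL\sqrt{\log(en)/n}$. ∎

*Proof of Theorem 2.3.* In all three cases $s_n\log(ep/s_n)=o(n)$. Let $D_n=\{k_n\le|M|\le s_n\}$.

Call a sequence of random vectors $v$ *good* if the Kolmogorov distance between $N(0,1)$ and the empirical law of $(a_{M,j}^Tv)_j$, multiplied by $1_{D_n}$, tends to zero in probability. By dominated convergence and the continuity theorem, it suffices that for each $t$ the empirical characteristic function converges to $e^{-t^2/2}$ in mean square on $D_n$.

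Goodness is preserved when the numbers $a_{M,j}^Tv$ are multiplied by factors tending uniformly to one. By (12), it is also preserved when we add a vector $u$ with $\|X^Tu\|_\infty=o_{\mathbb P}(\sqrt n)$.

In Steps 1–3 we take $\hat\sigma=\sigma_+$ and show that $\zeta^+$ is good.

*Step 1: dyadic model sizes.* Take $s\in\{s_n,s_n/2,s_n/4,\dots\}$ with $s\ge k_n$. Let $M^{(s)}$ report all coefficients if it selects more than $s/2$ variables, and none otherwise. By (4), (12) and Assumption 2.3(b), its parameters satisfy

$$\nu_s\le C/s,\qquad\Gamma_s\le C\gamma(s),\qquad\text{where }\gamma(s)=\log(ep/s)\sqrt{(s/n)\log(en/s)}.$$

The sums over these scales are dominated by geometric series, so

$$\sum_s\sqrt{\nu_s}\le C/\sqrt{k_n},\qquad\sum_s\Gamma_s\le C\gamma(s_n).\tag{13}$$

The events $\{s/2<|M|\le s\}$ cover $D_n$, and $M=M^{(s)}$ on each of them.

*Step 2: cases (b) and (c).* Here $K_n^3\gamma(s_n)\to0$, where in case (b) we choose $R$ so that $K_n=1$. Apply Lemma A.4 to each $M^{(s)}$ with parameter $\tau\sigma_+$, and sum using (13). This shows that the vector $\zeta$ in (10) is good. Since $\|X^TZ\|_\infty=O_{\mathbb P}(\sqrt{n\log(ep)})$, (10) and Assumption 2.4 show that $\zeta^+$ is good.

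*Step 3: case (a).* The fourth moment condition gives $x^2\mathbb E[\epsilon_1^2;|\epsilon_1|>x]\to0$ as $x\to\infty$. We can therefore choose $R_n\to\infty$ such that

$$R_n^2=o(\log n),\qquad\delta_n:=\mathbb E[\epsilon_1^2;|\epsilon_1|>R_n]=o(1/\log n).$$

Let $I=\{i:|\epsilon_i|\le R_n\}$. Let $e_n$ and $\sigma_n^2$ be the mean and variance of $\epsilon_1$ given $|\epsilon_1|\le R_n$. Then $|e_n|+|\sigma_n-1|=O(\delta_n)$. Define

$$\epsilon_i'=\frac{\epsilon_i-e_n}{\sigma_n},\qquad\tau'=\frac{\tau\sigma_+}{\sigma_n},\qquad\zeta_i'=1\{i\in I\}\,\frac{\tau'\epsilon_i'-Z_i}{\sqrt{1+\tau'^2}}.$$

Condition on $I$ and on $(\epsilon_i,Z_i)_{i\notin I}$. Then $f=y_0+\sigma_n\iota(\epsilon_I'+\tau'Z_I)$, where $y_0$ is fixed and $\iota:\mathbb R^I\to\mathbb R^n$ is the coordinate embedding. The errors $\epsilon_i'$, $i\in I$, are iid with mean zero and variance one, and are bounded by $2R_n$ for large $n$.

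The rule $x\mapsto M^{(s)}(y_0+\sigma_n\iota x)$ satisfies Assumption 2.1 on $\mathbb R^I$ with subspaces $\iota^TV_S$, because its sections are affine preimages of the original ones. As targets we take the vectors $\iota^Ta_{S,j}$, rescaled to unit length.

Since $|I^c|/n\to0$ in probability, (12) and Assumption 2.3(b) give $\max_{|S|\le s_n}\|(A_S)_{I^c}\|_{\rm op}=o_{\mathbb P}(1)$. So the rescaling factors tend uniformly to one, and (13) remains valid with probability tending to one. By (6), the constant in Lemma A.4 is $\exp(O(R_n^2))=n^{o(1)}$, while $\gamma(s_n)\le n^{-c/2+o(1)}$. Summing that lemma over the scales shows that $\zeta'$ is good.

It remains to control $u=\zeta^+-\zeta'$. Unconditionally, its coordinates are iid and centered, with bounded fourth moments. Their variance is

$$v_n^2=O\big(\delta_n+(\sigma_+-1)^2\big)=o\big(1/\log(ep)\big).$$

We use the following maximal inequality (Chernozhukov, Chetverikov, and Kato 2015, Lemma 8). For independent centered vectors $U_i\in\mathbb R^p$,

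$$\mathbb E\Big\|\sum_iU_i\Big\|_\infty\le C\Big\{\Big(\log(ep)\max_j\sum_i\mathbb EU_{ij}^2\Big)^{1/2}+\log(ep)\Big(\mathbb E\max_{i,j}U_{ij}^2\Big)^{1/2}\Big\}.$$

Take $U_{ij}=X_{ij}u_i$. Assumption 2.3(b) gives $\max_{i,j}|X_{ij}|=O(\sqrt{\log n})$, and the fourth moment bound gives $\mathbb E\max_iu_i^2=O(\sqrt n)$. Hence

$$\mathbb E\|X^Tu\|_\infty=O\big(v_n\sqrt{n\log(ep)}+n^{1/4}\log^{3/2}n\big)=o(\sqrt n).$$

Thus $\zeta^+$ is good.

*Step 4: estimated variance.* Given $Y$, let $r=\hat\sigma/\sigma_+$. When $r^2<2$, the likelihood ratio of $N(Y,\tau^2\hat\sigma^2I_n)$ to $N(Y,\tau^2\sigma_+^2I_n)$ has second moment $\{1-(r^2-1)^2\}^{-n/2}$. This is $O_{\mathbb P}(1)$ by Assumption 2.4. By the Cauchy–Schwarz inequality, any event in $(Y,f)$ with probability $o(1)$ under $\sigma_+$ also has probability $o(1)$ under $\hat\sigma$.

By (11), goodness of $(g-\mu)/(b\sigma_+)$ is a statement about such events, so it holds under $\hat\sigma$. Since $r\to1$ in probability, $(g-\mu)/(b\hat\sigma)$ is good. Evaluating the empirical law at $\pm z_{1-\alpha/2}$ proves the theorem. ∎

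### A.5. Proofs for the Examples

Let $r(x)=\mathbb E[\zeta_1\mid f_1=x]$, and let $\varphi$ be the characteristic function of $F$. If $r(f_1)=0$ almost surely, then $\mathbb E[\zeta_1e^{\mathrm itf_1}]=0$ for all $t$. This says that $\varphi'(t)=-t\varphi(t)$, which forces $F$ to be Gaussian. Hence $v:=\mathbb Er(f_1)^2>0$.

*Example 1.* Since $v>0$ and $\mathbb E\zeta_1=0$, there is $x_0$ with $c_0=\mathbb E[\zeta_1\operatorname{sign}(f_1-x_0)]\ne0$, where $\operatorname{sign}(0)=1$. Let $M=(\operatorname{sign}(f_i-x_0))_{i\le L}$. Let the target have entries $M_i/\sqrt n$ for $i\le L$ and $1/\sqrt n$ otherwise. Then $\Gamma=L/\sqrt n$ and $\mathcal W\ge|\mathbb ET_1|=|c_0|L/\sqrt n$.

*Example 2.* Let $a_1,a_2$ be the normalized indicators of the two halves of the sample. Select the index $j$ that maximizes $|a_j^Tr(f)|$, with $r$ applied coordinatewise, and use $a_j$ as the target.

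The variables $r(f_i)$ and $\zeta_i-r(f_i)$ are centered and uncorrelated. By the central limit theorem, the coverage converges to $\mathbb Eh(\max(|Z_1|,|Z_2|))$, where

$$h(x)=\mathbb P\big(|\sqrt v\,x+\sqrt{1-v}\,Z_3|\le z_{1-\alpha/2}\big).$$

The function $h$ is nonincreasing and nonconstant on $[0,\infty)$, and $\mathbb Eh(|Z_1|)=1-\alpha$. The limit is therefore below $1-\alpha$.

*Example 3.* The columns $x_j$ are orthonormal with disjoint supports, so $M=\{j:|x_j^Tf|>\lambda\}$. Thus $T_1=|M|^{-1/2}\sum_jU_j$, where the variables $U_j=x_j^T\zeta\,1\{j\in M\}$ are iid.

Let $W=x_1^T\epsilon$ and $G(x)=\mathbb P(|x+\tau Z_1|>\lambda)$. Gaussian integration by parts, followed by a Taylor expansion in each of the $n/p$ summands of $W$, gives

$$b\,\mathbb EU_1=\mathbb E[WG(W)-G'(W)]=\tfrac12\sqrt{p/n}\ \mathbb E\epsilon_1^3\ \mathbb EG''(W)+O(p/n).$$

By the central limit theorem, $\mathbb EG''(W)\to2u\phi(u)/(1+\tau^2)$ and $\mathbb EU_1^2\to2\Phi(-u)$. Also $|M|/p\to2\Phi(-u)$ in probability. The fourth moments of the $U_j$ are bounded, so Lyapunov's theorem gives the stated limit. ∎
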